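\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\kk}{\mathsf k}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
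\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{A Feldman--H\'ajek Criterion for the Existence of Optimal Controls\\ for a Class of Parabolic McKean--Vlasov SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a class of control problems for McKean--Vlasov stochastic partial differential equations has optimal controls, in the weak formulation and without any convexity. The linear part is self-adjoint with compact resolvent, and the coefficients and costs are bounded and Lipschitz. Up to a nonlinear perturbation of critical size, each action prescribes a constant drift and an injective noise that is diagonal in the eigenbasis. For a finite control set and a deterministic initial state, we prove that an optimal control exists for every cost if and only if the Gaussian measures attached to the actions are equivalent. The same condition is necessary and sufficient for the time marginals of every relaxed control to be attained by an ordinary control, and for every Borel feedback to have a weak solution. When it fails, some smooth cost that does not depend on the law has no minimizer. For the one-dimensional heat equation with space-time white noise, on-off control of the boundary flux satisfies the criterion, while on-off control of the boundary value does not.
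\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 60H15, 49J55

\medskip
\noindent{\bf Key Words:} Existence of optimal controls, McKean--Vlasov equation, Nonconvex control set, Relaxed control, Equivalence of Gaussian measures

\section{Introduction}

This paper concerns the controlled McKean--Vlasov evolution equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=\big(AX(t)+a(t,X(t),\cL(X(t)),u(t))\big)dt+b(t,X(t),\cL(X(t)),u(t))dW(t),\\
X(0)=\xi,
\end{cases}
\end{equation}
in an infinite-dimensional separable real Hilbert space $H$, together with the cost
\begin{equation}\label{cost}
\cJ(u(\cdot))=\E\Big(\int_0^Tf(t,X(t),\cL(X(t)),u(t))dt+h(X(T),\cL(X(T)))\Big).
\end{equation}
Here $A$ generates a semigroup $S(\cdot)$, $W$ is a cylindrical Wiener process on a separable Hilbert space $\widetilde H$, and $\cL(\cdot)$ stands for the law. The set $U$ of actions is a compact metric space, for instance a set with two points.

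We use the weak formulation. Thus only the law $\mu_0$ of $\xi$, which has a finite second moment, is prescribed. An \emph{admissible control} consists of a filtered probability space $(\Omega,\mathcal F,\mathbb F,\PP)$ with the usual conditions, an $\mathbb F$-Wiener process $W$, an $\mathcal F_0$-measurable $\xi$ with law $\mu_0$, and a progressively measurable $U$-valued process $u(\cdot)$.

\medskip
\noindent{\bf Problem (S).} Find an admissible control that minimizes \eqref{cost}.
\medskip

Necessary conditions for this problem with nonconvex $U$ go back to Peng \cite{Peng}. They were obtained for McKean--Vlasov SDEs in \cite{BLM,SS}, and for \eqref{state}, under a general filtration, by Chen and Stannat \cite{CS}. All these results start from a given optimal pair. We ask whether there is one.

For mean-field problems, compactness arguments produce an optimal \emph{relaxed}, that is, measure-valued, control \cite{BMM,Lacker}. To pass to an ordinary control one assumes the Filippov--Roxin condition, namely that $\{(a,bb^*,f+r):u\in U,\ r\ge0\}$ is convex; see \cite{EKNJ} and \cite[Theorem 2.3]{Lacker}. For finite $U$ this forces the dynamics to be uncontrolled.

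When nothing depends on the law, noise can replace convexity. In finite dimensions this is classical \cite{Davis,Krylov}. In Hilbert spaces it is known for drift controls that act in the range of the noise \cite{FT}, or in directions where the transition semigroup has an integrable smoothing rate \cite[Chapter 4]{FGS}. These proofs select a minimizer of the Hamiltonian. They do not carry over to \eqref{state}, because the selection changes the law and hence the Hamiltonian.

We give a necessary and sufficient condition for the class of parabolic equations described by Assumptions {\bf(A)} and {\bf(N)} below. In this class, each action $u$ has a leading drift and a leading diagonal noise, and so defines a Gaussian measure $\cG_u$ on $H$. For finite $U$ and deterministic $\xi$, Theorem \ref{main} states that \emph{Problem {\rm(S)} is solvable for every cost if and only if the measures $\cG_u$ are equivalent.} The proof has to deal with three difficulties.

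First, an ordinary control must reproduce the whole flow of laws of a relaxed one, which is an infinite family of constraints. We decompose the relaxed control into extreme points and draw one of them at time zero. For nondegenerate finite-dimensional diffusions with controlled drift, extreme occupation measures are known to be pure feedbacks \cite{BG}. An explicit construction of a similar kind is the hiding of a drift in \cite{PRS}. We detect purity through the density criterion of Douglas \cite{Douglas}.

Second, that criterion calls for a bound on the derivatives of a function in terms of the $L^1$ norm of its generator. The coefficients are only measurable, the drift is of critical order relative to $A$, and the bound must not depend on the dimension. In a fixed dimension, the model results are the estimates of Krylov \cite{Krylov} and Lin \cite{Lin}. We slide paraboloids as in \cite{Savin}, and compare different openings instead of using a covering argument, an idea due to Mooney \cite{Mooney}. We measure the contact points by their Gaussian entropy, using a change of variables familiar from optimal transport \cite{CE,FU}.

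Third, in the singular case we must exclude all controls on all probability spaces. In the statistics of SPDEs, singularity of Gaussian measures allows a constant parameter to be recovered from high Fourier modes \cite{HR}. We show that the present state likewise reveals the present action. We then build a smooth cost that asks the action to be the opposite of the one revealed.

To our knowledge, this is the first necessary and sufficient condition for the existence of optimal controls of SPDEs with a nonconvex control set. The positive half covers compact control sets, control in the diffusion, and constraints on the law. The optimal control may need a filtration larger than that of $W$, so a maximum principle for general filtrations, as in \cite{CS}, is the appropriate necessary condition. We do not treat general $C_0$-semigroups or leading noises that fail to commute with $A$.

Section 2 contains the assumptions and the results. Section 3 proves the dimension-free estimates, and Section 4 studies relaxed solutions. The theorems are proved in Section 5 and illustrated in Section 6.

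\section{Mathematical setting and main result}

We write $\cP_2(H)$ for the $2$-Wasserstein space over $H$ and $\cL_2^0$ for the Hilbert--Schmidt operators from $\widetilde H$ to $H$. The Hilbert--Schmidt norm of a finite or infinite matrix is $\|\cdot\|$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. Constants $C$ may change from line to line.

\subsection{Mathematical Setting}

\noindent{\bf(A)} There is an orthonormal basis $(e_k)_{k\ge1}$ of $H$ with $Ae_k=-\lambda_ke_k$ and $0\le\lambda_k\to\infty$. The maps $a,b,f,h$, with values in $H,\cL_2^0,\R,\R$, are Borel, bounded, continuous in $u$, and Lipschitz in $(x,\mu)\in H\times\cP_2(H)$ uniformly in $(t,u)$.

\medskip
Under {\bf(A)}, the contraction principle gives a unique mild solution of \eqref{state} for each admissible control. For a finite or infinite sequence $p$, put
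\[
|p|_+^2=\sum_k(1+\lambda_k)p_k^2,\qquad |p|_-^2=\sum_k\frac{p_k^2}{1+\lambda_k}.
\]

\noindent{\bf(N)} For each $u\in U$ there are $a^0(u)\in H$ and a sequence $\beta(u)\in\ell^2$ of positive numbers such that
\begin{align*}
\la a(t,x,\mu,u),e_k\ra&=\la a^0(u),e_k\ra+\beta_k(u)v_k(t,x,\mu,u),\\
\la bb^*(t,x,\mu,u)e_j,e_k\ra&=\beta_j(u)\beta_k(u)\big(I+K(t,x,\mu,u)\big)_{jk},
\end{align*}
where, for some constants $M<\infty$ and $\delta\in(0,1]$,
\begin{equation}\label{class}
|v|_-\le M,\qquad \|K\|\le M,\qquad I+K\ge\delta I.
\end{equation}

We call $(a^0,\beta)$ the \emph{leading part}. The perturbation $(v,K)$ need not be small, and $K$ need not be diagonal. Let $B(u)e_k=\beta_k(u)e_k$, and let $\cG_u$ be the Gaussian measure on $H$ with mean $\int_0^TS(s)a^0(u)ds$ and covariance $\int_0^TS(s)B(u)^2S(s)ds$. If $v=0$, $K=0$ and $\xi=0$, this is the law of $X(T)$ under the constant control $u$.

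These are product measures. By the Kakutani, or Feldman--H\'ajek, theorem \cite[Chapter 2]{DPZ}, $\cG_u$ and $\cG_{u'}$ are equivalent if
\begin{equation}\label{FH}
\sum_k\frac{\la a^0(u)-a^0(u'),e_k\ra^2}{(1+\lambda_k)(\beta_k(u)^2+\beta_k(u')^2)}
+\sum_k\Big(\frac{\beta_k(u)^2-\beta_k(u')^2}{\beta_k(u)^2+\beta_k(u')^2}\Big)^2<\infty,
\end{equation}
and mutually singular otherwise.

\subsection{Relaxed Solutions}

Let $\cT$ be the vector space of functions $\varphi(t,x)=\phi(t,\la x,e_1\ra,\dots,\la x,e_n\ra)$ with $n\ge1$, $\phi\in C_b^\infty([0,T]\times\R^n)$ and $\phi(T,\cdot)=0$. For $\mu\in C([0,T];\cP_2(H))$, set
\[
\cA^\mu\varphi(t,x,u)=\partial_t\varphi+\la x,AD\varphi\ra+\la a(t,x,\mu_t,u),D\varphi\ra+\tfrac12\Tr\big(bb^*(t,x,\mu_t,u)D^2\varphi\big).
\]
Let $E=H\times[0,T]\times H\times U$, with points $(z,t,x,u)$; the variable $z$ records the initial state. Denote by $\cM^\mu$ the convex set of probability measures $m$ on $E$ such that $\int(|z|^2+|x|^2)dm<\infty$ and
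\begin{equation}\label{FP}
\int\chi(z)\big[\varphi(0,z)+T\cA^\mu\varphi(t,x,u)\big]dm=0
\end{equation}
for all $\varphi\in\cT$ and all bounded Borel $\chi$. Functions $\varphi$ of $t$ alone show that, under $m$, the variable $t$ is uniform and independent of $z$.

Throughout, $\mathsf t$ denotes a uniform random time in $[0,T]$ that is independent of everything else.

\begin{definition}
A \emph{relaxed solution} is a pair $(\mu,m)$ with $m\in\cM^\mu$, where $m$ has $z$-marginal $\mu_0$ and $(t,x)$-marginal $T^{-1}dt\,\mu_t(dx)$. Its cost is
\[
T\int f(t,x,\mu_t,u)dm+\int h(x,\mu_T)\mu_T(dx).
\]
An admissible control \emph{realizes} $(\mu,m)$ if $\cL(X(t))=\mu_t$ for all $t$ and the law of $(\mathsf t,X(\mathsf t),u(\mathsf t))$ is the $(t,x,u)$-marginal of $m$. The two then have the same cost.
\end{definition}

By It\^o's formula, each admissible control gives a relaxed solution with $m=\cL(\xi,\mathsf t,X(\mathsf t),u(\mathsf t))$. So does each relaxed control in the sense of controlled martingale problems \cite{EKNJ,Lacker}.

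\subsection{Main Result}

\begin{theorem}\label{main}
Assume {\bf(A)} and {\bf(N)}. Let $U$ be finite and $\xi$ deterministic. The following are equivalent.
\begin{enumerate}
\item[(i)] The Gaussian measures $\cG_u$, $u\in U$, are equivalent; that is, \eqref{FH} holds for all $u,u'$.
\item[(ii)] Every relaxed solution is realized by an admissible control.
\item[(iii)] Problem {\rm(S)} has an optimal control for all $f,h$ satisfying {\bf(A)}.
\item[(iv)] Problem {\rm(S)} has an optimal control whenever $h=0$, $f$ does not depend on the law, and $f(\cdot,\cdot,u)\in C_b^\infty([0,T]\times H)$ for each $u$.
\item[(v)] For every Borel map $\alpha:[0,T]\times H\to U$ there is an admissible control with $u(t)=\alpha(t,X(t))$, $dt\otimes\PP$-a.e.
\end{enumerate}
\end{theorem}

We derive it from the next two theorems, in which $U$ is any compact metric space.

\begin{theorem}\label{pos}
Assume {\bf(A)} and {\bf(N)}, with a leading part that does not depend on $u$, and let $\mu_0\in\cP_2(H)$. Then every relaxed solution is realized by a control
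\[
u(t)=\alpha(\theta,t,X(t)),
\]
where $\alpha$ is Borel and $\theta$ is an $\mathcal F_0$-measurable random variable in $[0,1]$. Problem {\rm(S)} has an optimal control of this form. The same holds under a constraint $\cL(X(\cdot))\in\mathcal C$, provided that $\mathcal C\subset C([0,T];\cP_2(H))$ is closed and some admissible control satisfies the constraint.
\end{theorem}

\begin{theorem}\label{neg}
Assume {\bf(A)} and {\bf(N)}, let $\xi$ be deterministic, and suppose that $\cG_{u_+}$ and $\cG_{u_-}$ are mutually singular for some $u_\pm\in U$.
\begin{enumerate}
\item[(a)] There is a Borel map $\Psi:[0,T]\times H\to U$ such that every admissible control with values in $\{u_+,u_-\}$ satisfies $u(t)=\Psi(t,X(t))$, $dt\otimes\PP$-a.e.
\item[(b)] There is $f=f(t,x,u)\ge0$ satisfying {\bf(A)}, with $f(\cdot,\cdot,u)\in C_b^\infty$ and $\min_uf(t,x,u)=0$ for all $(t,x)$, such that for $h=0$ the infimum of $\cJ$ is zero and is not attained.
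\end{enumerate}
\end{theorem}

\begin{remark}
Consider additive noise $B\,dW$, with $Be_k=\beta_ke_k$, and a control direction $g\in H$. Put $c_k=\la g,e_k\ra/\beta_k$ and $Q_t=\int_0^tS(s)B^2S(s)ds$. Girsanov's theorem needs $c\in\ell^2$. The smoothing method of \cite[Chapter 4]{FGS} needs $\int_0^1|Q_t^{-1/2}S(t)g|\,dt<\infty$. Since
\[
|Q_t^{-1/2}S(t)g|^2=\sum_k c_k^2\,\frac{2\lambda_k}{e^{2\lambda_kt}-1},
\]
the exact condition $|c|_-<\infty$ is the weaker requirement $\int_0^1t\,|Q_t^{-1/2}S(t)g|^2dt<\infty$.
\end{remark}

\section{Dimension-Free Estimates}

In this section we work in $\R^n$, with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Let $\cK_n$ be the convex set of pairs $(v,K)$, with $v\in\R^n$ and $K$ symmetric, that satisfy \eqref{class}. Put
\[
L^{v,K}\psi=\tfrac12\Tr\big((I+K)D^2\psi\big)+\la v-\Lambda x,D\psi\ra,\qquad \cN\psi=\|D^2\psi\|+|D\psi|_+.
\]
For $z\in\R^n$, let $\gamma_t^z$ be the Gaussian measure with mean $e^{-t\Lambda}z$ and covariance $C_t=\int_0^te^{-2s\Lambda}ds$. Let $\Gamma^z=dt\,\gamma_t^z(dx)$ on $[0,T]\times\R^n$. The inequality $r/(1-e^{-r})\le1+r$ gives
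\begin{equation}\label{Cinv}
C_t^{-1}\le t^{-1}I+2\Lambda.
\end{equation}

Let $\cD$ be the space of $\psi\in C^{1,2}([0,T]\times\R^n)$ for which $\psi$, $D\psi$, $D^2\psi$ and $\partial_t\psi/(1+|x|)$ are bounded. In the next two lemmas, $L=L^{v,K}$ for a Borel map $(v,K):[0,T]\times\R^n\to\cK_n$.

\begin{lemma}\label{contact}
Let $\psi\in\cD$ and $z\in\R^n$. For $t>0$ set
\begin{gather*}
p=e^{2t}D\psi,\qquad G=I+e^{2t}D^2\psi,\\
d=\Tr(G-I)-\la C_t^{-1}(x-e^{-t\Lambda}z),p\ra,\qquad N=\|G-I\|+|p|_++d^+.
\end{gather*}
There are Borel functions $\varrho(t,x)\ge0$ and $\cE(t)\ge0$ such that $\int\varrho\,d\gamma^z_t=1$ and
\begin{equation}\label{ent}
\varrho\le e^N,\qquad \int\varrho\log\varrho\,d\gamma^z_t\le\Big(1+\frac1{2t}\Big)\cE(t),\qquad \int N\varrho\,d\gamma^z_t\le3+\Big(3+\frac1t\Big)\cE(t).
\end{equation}
Moreover, with $c_*=\delta e^{-2T}/4$,
\begin{equation}\label{master}
c_*\int_0^T\cE(t)dt\le\psi(0,z)-\inf\psi(T,\cdot)+M^2+\int\varrho\,(\partial_t+L)\psi\,d\Gamma^z.
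\end{equation}
\end{lemma}

\begin{proof}
The substitution $x\mapsto x+e^{-t\Lambda}z$ preserves the form of $\partial_t+L$. So we take $z=0$ and drop it from the notation.

\emph{Step 1: contact points.} Let
\[
w(t,y)=\min_x\big\{e^{2t}\psi(t,x)+\tfrac12|x-y|^2\big\},
\]
and let $\mathsf x(t,y)$ be a Borel choice of minimizer. Then $y=\mathsf x+p(t,\mathsf x)$ and $G(t,\mathsf x)\ge0$. The function $w$ is bounded, Lipschitz in $y$, and locally Lipschitz in $(t,y)$, with $|\partial_tw|\le C(1+|y|)$.

For fixed $t$, the point $\mathsf x(t,y)$ is a subgradient of the convex function $|y|^2/2-w$. By Alexandrov's theorem, $\mathsf x(t,\cdot)$ is differentiable a.e., with $Dw=y-\mathsf x$ and $D\mathsf x=I-D^2w$. Differentiating $y=\mathsf x+p(t,\mathsf x)$ gives $G\,D\mathsf x=I$. Hence, for a.e.\ $y$, with $p$ and $G$ evaluated at $(t,\mathsf x(t,y))$,
\begin{equation}\label{w}
G>0,\qquad Dw(t,y)=p,\qquad D^2w(t,y)=I-G^{-1}.
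\end{equation}

Let $\mathcal S=\{(t,x):G(t,x)>0,\ \mathsf x(t,x+p(t,x))=x\}$. On each time section of $\mathcal S$, the $C^1$ map $x\mapsto x+p$ is injective, and its image has full measure. By the area formula, the image of $\gamma_t$ under $\mathsf x(t,\cdot)$ is $\varrho\gamma_t$, where
\[
\varrho=1_{\mathcal S}\det G\,\exp\big(-\la C_t^{-1}x,p\ra-q\big),\qquad q=\tfrac12\la C_t^{-1}p,p\ra.
\]
By \eqref{Cinv}, $q\le(1+\frac1{2t})|p|_+^2$.

\emph{Step 2: entropy.} On $\mathcal S$ define the nonnegative quantities
\[
\Theta_1=\Tr(G-I)-\log\det G,\qquad\Theta_2=\Tr(G^{-1}-I)+\log\det G,\qquad\Theta=\Theta_1+\Theta_2.
\]
With $y=x+p$ and \eqref{w}, we have two expressions for the density:
\begin{equation}\label{logrho}
\log\varrho=d-\Theta_1-q=\Theta_2+q+\big[\Tr D^2w-\la C_t^{-1}y,Dw\ra\big](t,y).
\end{equation}
The first holds everywhere on $\mathcal S$ and gives $\varrho\le e^N$.

The distributional Laplacian of $w(t,\cdot)$ is a measure bounded above by $n\,dy$. Its absolutely continuous part is $\Tr D^2w$, and its singular part is nonpositive. Integration by parts therefore shows that
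\[
s(t):=\int\big[\Tr D^2w-\la C_t^{-1}y,Dw\ra\big]d\gamma_t\in[0,\infty).
\]
Put $\cE(t)=s(t)+\int(\Theta+|p|_+^2)\varrho\,d\gamma_t$. The second expression in \eqref{logrho} gives the entropy bound in \eqref{ent}.

If $g_i$ are the eigenvalues of $G$, then $\Theta=\sum_i(g_i-1)^2/g_i$ and $g_i\le2+\Theta$. Thus $\|G-I\|\le1+\Theta$. Also $d^+\le\log^+\varrho+\Theta+q$ by \eqref{logrho}. So, on $\mathcal S$,
\[
N\le2+2\Theta+|p|_+^2+q+\log^+\varrho.
\]
Since $\varrho\log^+\varrho\le1+\varrho\log\varrho$, the last bound in \eqref{ent} follows.

\emph{Step 3: evolution in time.} Let $\widetilde w=e^{-2t}w=\min_x\{\psi+\frac12e^{-2t}|x-y|^2\}$. Wherever it is differentiable, $\partial_t\widetilde w=\partial_t\psi(t,\mathsf x)-e^{-2t}|p|^2$. The function $t\mapsto\int\widetilde w\,d\gamma_t$ is continuous on $[0,T]$ and locally Lipschitz on $(0,T]$. The equation $\partial_t\gamma_t=-\mathrm{div}\big((\frac12C_t^{-1}y-\Lambda y)\gamma_t\big)$ gives, for a.e.\ $t$,
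\[
\frac d{dt}\int\widetilde w\,d\gamma_t=\int\Big[\partial_t\widetilde w+e^{-2t}\big(\tfrac12\Tr(I-G^{-1})-\la\Lambda y,p\ra\big)\Big]d\gamma_t-\tfrac12e^{-2t}s(t).
\]
Since $y=\mathsf x+p$, the expression in square brackets equals
\begin{equation}\label{bracket}
(\partial_t+L)\psi(t,\mathsf x)-e^{-2t}\Big(|p|_+^2+\la v,p\ra+\tfrac12\Theta+\tfrac12\Tr\big(K(G-I)\big)\Big).
\end{equation}

Let $\vartheta=1-\delta/2$. For $g>0$ and $k\ge\delta-1$,
\[
-k(g-1)-\vartheta(g+g^{-1}-2)\le\big(\sqrt{k+\vartheta}-\sqrt\vartheta\big)^2\le2k^2.
\]
Summing over an eigenbasis of $G$ gives $-\Tr(K(G-I))\le\vartheta\Theta+2M^2$. Also $-\la v,p\ra\le\frac12M^2+\frac12|p|_+^2$. Thus \eqref{bracket} is at most
\[
(\partial_t+L)\psi(t,\mathsf x)+e^{-2t}\Big(\tfrac32M^2-\tfrac\delta4\Theta-\tfrac12|p|_+^2\Big).
\]
Integrating over time and using $\widetilde w(0,0)\le\psi(0,0)$ and $\widetilde w(T,\cdot)\ge\inf\psi(T,\cdot)$, we get \eqref{master}.
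\end{proof}

\begin{lemma}\label{analytic}
For each $\e>0$ there is $R$, depending only on $\e,\delta,M,T$, such that the following hold for all $\psi\in\cD$ and $z\in\R^n$.
\begin{enumerate}
\item[(a)] If $\psi(T,\cdot)=0$ and $(\partial_t+L)\psi=-F$ with $0\le F\le1$, then $\psi(0,z)\le\e+R\int Fd\Gamma^z$.
\item[(b)] If $\psi\ge0$, $(\partial_t+L)\psi\le0$ and $\psi(0,z)\le1$, then $\Gamma^z(\cN\psi>R)\le\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<\eta<\min(1,T)$.

(a) Lemma \ref{contact}, applied to $-\tau\psi$ with $\tau>0$, gives
\[
\tau\psi(0,z)+c_*\int_0^T\cE\,dt\le M^2+\tau\int F\varrho\,d\Gamma^z.
\]
Let $c'=c_*/(1+\frac1{2\eta})$. For $t\ge\eta$, the variational inequality for the entropy and \eqref{ent} give
\[
\tau\int F\varrho\,d\gamma_t^z\le c'\int\varrho\log\varrho\,d\gamma_t^z+c'\log\int e^{\tau F/c'}d\gamma_t^z\le c_*\cE(t)+c'e^{\tau/c'}\int Fd\gamma_t^z.
\]
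For $t<\eta$ we use $F\le1$. Hence
\[
\psi(0,z)\le\eta+\frac{M^2}\tau+\frac{c'e^{\tau/c'}}\tau\int Fd\Gamma^z.
\]
It remains to take $\eta$ small and $\tau$ large.

(b) Let $N$ be the function associated with $\psi$ in Lemma \ref{contact}. The function associated with $\tau\psi$, $0<\tau\le1$, is then $\tau N$. Denote the corresponding density by $\varrho_\tau$, and let $\Gamma'$ be the restriction of $\Gamma^z$ to $\{t\ge\eta\}$. By \eqref{ent} and \eqref{master},
\[
\int(\tau N+\log^+\varrho_\tau)\varrho_\tau\,d\Gamma'\le C_\eta,
\]
where $C_\eta$ depends only on $\eta,\delta,M,T$.

For $r>e$, let $Z_\tau=\{\eta<\tau N\le r\}$. The total mass of $\Gamma'$ equals $\int\varrho_\tau d\Gamma'$. Since $\varrho_\tau\le e^{\tau N}$,
\[
\int\varrho_\tau\,d\Gamma'\le e^\eta\,\Gamma'(\tau N\le\eta)+r\,\Gamma'(Z_\tau)+\frac{C_\eta}{\log r}.
\]
Here the last term accounts for the set $\{\tau N>r\}\cup\{\varrho_\tau>r\}$. Therefore
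\[
\Gamma'(\tau N>\eta)\le(e^\eta-1)T+r\,\Gamma'(Z_\tau)+\frac{C_\eta}{\log r}.
\]
The sets $Z_\tau$ with $\tau=(\eta/r)^j$, $0\le j<k$, are disjoint. One of them thus has measure at most $T/k$. As $\cN\psi\le N$, we obtain
\[
\Gamma^z\big(\cN\psi>\eta(r/\eta)^k\big)\le\eta+(e^\eta-1)T+\frac{C_\eta}{\log r}+\frac{rT}k.
\]
Now choose $\eta$, then $r$, then $k$.
\end{proof}

We next transfer these bounds to It\^o processes.

\begin{proposition}\label{ito}
For each $\e>0$ there is $R$, depending only on $\e,\delta,M,T$, with the following property. Let $Y$ satisfy
\[
dY_t=(v_t-\Lambda Y_t)dt+dZ_t,\qquad Y_0=z\in\R^n,
\]
where $Z$ is a continuous martingale with $d\la Z\ra_t=(I+K_t)dt$, and $(v_t,K_t)$ is progressively measurable with values in $\cK_n$.
\begin{enumerate}
\item[(a)] For every Borel $F$ with values in $[0,1]$, $\ \E\int_0^TF(t,Y_t)dt\le\e+R\int Fd\Gamma^z$.
\item[(b)] If $\phi\in C_b^\infty$, $\phi(T,\cdot)=0$ and $\E\int_0^T|(\partial_t+L^{v_t,K_t})\phi(t,Y_t)|dt<r$, then $\Gamma^z(\cN\phi>Rr)\le\e$.
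\end{enumerate}
\end{proposition}

\begin{proof}
On an enlarged space, continue $Y$ beyond $T$ with $v=0$ and $K=0$. Take $\sigma$ and $\zeta$ independent of each other and of everything else. Let $\sigma$ have a density $k_0\in C_c^\infty(0,1)$, and let $\zeta$ have a density $k_1(x)$ proportional to $\exp(-\sqrt{1+|x|^2})$. For $\eta\in(0,1)$ put
\[
Y_t^\eta=Y_{t+\eta\sigma}+\eta e^{-t\Lambda}\zeta.
\]
Given $(\sigma,\zeta)$, this process solves an equation of the same form as $Y$, with coefficients $(v,K)_{t+\eta\sigma}$. Their conditional expectation given $Y^\eta_t=y$ is
\[
(v^\eta,K^\eta)(t,y)=\frac{\E\int(v_s,K_s)\,k_0\big(\frac{s-t}\eta\big)\,k_1\big(\eta^{-1}e^{t\Lambda}(y-Y_s)\big)ds}{\E\int k_0\big(\frac{s-t}\eta\big)\,k_1\big(\eta^{-1}e^{t\Lambda}(y-Y_s)\big)ds}\in\cK_n.
\]
Call a function \emph{regular} if it and all its space derivatives are bounded and jointly continuous. Since $|D^jk_1|\le C_jk_1$, the map $(v^\eta,K^\eta)$ is regular. Let $L=L^{v^\eta,K^\eta}$.

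For regular $F$, the backward Kolmogorov equation $(\partial_t+L)\psi=-F$, $\psi(T,\cdot)=0$, has a unique solution in $\cD$, given by the usual stochastic representation \cite[Chapter 5]{Friedman}. In particular, $F\ge0$ implies $\psi\ge0$. It\^o's formula and conditioning on $Y_t^\eta$ give
\begin{equation}\label{dual}
\E\psi(0,Y_0^\eta)=\E\int_0^TF(t,Y_t^\eta)dt.
\end{equation}

(a) For $F\in C_b^\infty$, combine \eqref{dual} with Lemma \ref{analytic}(a) and let $\eta\to0$. For Borel $F$, approximate in $L^1$ of the sum of the two measures involved.

(b) We may assume that $\phi$ has compact support. Indeed, multiplication by a standard cutoff at a large radius preserves the hypothesis, by dominated convergence, and leaves $\cN\phi$ unchanged on a large ball.

Let $g=(\partial_t+L)\phi$ and $F=\sqrt{g^2+\eta^2}$, which is regular. By Jensen's inequality,
\[
\E\int_0^TF(t,Y_t^\eta)dt\le\eta T+\E\int_0^T\big|(\partial_t+L^{v_{t+\eta\sigma},K_{t+\eta\sigma}})\phi(t,Y^\eta_t)\big|dt.
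\]
Translations are continuous in $L^1$, so the right side is less than $r$ for small $\eta$. By \eqref{dual}, $\psi(0,Y_0^\eta)\le2r$ with probability at least $1/2$. Since $Y_0^\eta\to z$, there are points $z_\eta\to z$ with $\psi(0,z_\eta)\le2r$.

The functions $\psi\pm\phi$ vanish at time $T$ and satisfy $(\partial_t+L)(\psi\pm\phi)=-(F\mp g)\le0$. So they are nonnegative. Their sum is $2\psi$, so each is at most $4r$ at $(0,z_\eta)$. From Lemma \ref{analytic}(b) and $2\cN\phi\le\cN(\psi+\phi)+\cN(\psi-\phi)$ we get
\[
\Gamma^{z_\eta}(\cN\phi>4Rr)\le2\e.
\]
The set in question is open and $\Gamma^{z_\eta}\to\Gamma^z$ weakly. Letting $\eta\to0$ and renaming the constants completes the proof.
\end{proof}

\section{The Structure of Relaxed Solutions}

We use two known results.

\medskip
\noindent\emph{Superposition principle} \cite[Remark 2.3 and Theorem 2.5]{Trevisan}. Let $(\nu_t)$ be a Borel curve of probability measures on $\R^n$ that solves a Fokker--Planck equation weakly. Suppose that the drift and the covariance are Borel and $dt\,\nu_t$-integrable. Then $(\nu_t)$ has a narrowly continuous version, and this version is the family of marginals of a solution of the corresponding martingale problem.

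\medskip
\noindent\emph{Integral representation} \cite{WW}. Let $(g_i)$ be countably many Borel functions on a Polish space. Let $\cM$ be the set of probability measures under which every $g_i$ is integrable and has a nonpositive integral. Then each element of $\cM$ is the barycenter of a probability measure on the extreme points of $\cM$.

\medskip
The set $\cM^\mu$ is of this form. Indeed, by cutoff and density it suffices to impose \eqref{FP} for countably many pairs $(\chi,\varphi)$, and the moment condition corresponds to the function $-|z|^2-|x|^2$.

\subsection{Extreme Points}

In this subsection the leading part does not depend on $u$. We use the coordinates
\[
y_k(t,x)=\beta_k^{-1}\Big\la x-\int_0^tS(s)a^0ds,\ e_k\Big\ra.
\]
The elements of $\cT$ are exactly the functions $\varphi=\phi(t,y_1,\dots,y_n)$ with $\phi\in C_b^\infty$ and $\phi(T,\cdot)=0$. For such a function,
\begin{equation}\label{coord}
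\cA^\mu\varphi=(\partial_t+L^{v,K})\phi,
\end{equation}
where $(v,K)$ is truncated to the first $n$ coordinates. The truncation lies in $\cK_n$. We write $\cN\varphi$ for $\cN\phi$; it does not depend on the choice of $n$.

For $z\in H$, let $\Gamma^z=dt\,\gamma_t^z(dx)$, where $\gamma^z_t$ is now the Gaussian measure on $H$ with mean $S(t)z+\int_0^tS(s)a^0ds$ and covariance $\int_0^tS(s)B^2S(s)ds$. Its images under $(t,y_1,\dots,y_n)$ are the measures of Section 3.

\begin{proposition}\label{pure}
Assume {\bf(A)} and {\bf(N)}, with a leading part that does not depend on $u$, and let $m\in\cM^\mu$.
\begin{enumerate}
\item[(a)] If $z$ is $m$-a.s.\ constant, then for each $\e>0$ and each Borel $V\subset[0,T]\times H$,
\[
T\,m\big((t,x)\in V\big)\le\e+R\,\Gamma^z(V),
\]
with $R$ as in Proposition \ref{ito}.
\item[(b)] If $m$ is an extreme point of $\cM^\mu$, then $z$ is $m$-a.s.\ constant and $u$ is $m$-a.s.\ a function of $(t,x)$.
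\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $n$. By \eqref{FP} and \eqref{coord}, the law of $(t,y_1,\dots,y_n)$ under $m$ solves a Fokker--Planck equation with a Dirac initial condition. Its operator is $L^{v^n,K^n}$, where $(v^n,K^n)\in\cK_n$ is the conditional expectation of the truncated pair given $(t,y_1,\dots,y_n)$. The superposition principle gives a process $Y$ as in Proposition \ref{ito} such that $(\mathsf t,Y_{\mathsf t})$ has this law. Proposition \ref{ito}(a) proves the claim for cylindrical sets. These sets form a generating algebra, so the claim extends to all Borel sets.

(b) Conditioning $m$ on an event $\{z\in V\}$ preserves \eqref{FP}. Hence $z$ is constant.

Next, the space $\cA^\mu\cT$ is dense in $L^1(m)$; this is the argument of \cite{Douglas}. Otherwise there would be $g\ne0$ with $|g|\le1$ and $\int g\,\cA^\mu\varphi\,dm=0$ for all $\varphi\in\cT$. The choice $\varphi=t-T$ gives $\int g\,dm=0$. Then both measures $(1\pm g)m$ would belong to $\cM^\mu$, contrary to extremality.

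Denote by a bar the conditional expectation given $(t,x)$ under $m$. Let $g\in C(U)$, and choose $\varphi_j\in\cT$ with $\cA^\mu\varphi_j\to g-\overline g$ in $L^1(m)$. Then $\overline{\cA^\mu\varphi_j}\to0$ in $L^1(m)$. For the process $Y$ of part (a), in the dimension on which $\varphi_j$ depends, Jensen's inequality gives
\[
\E\int_0^T\big|(\partial_t+L^{v^n,K^n})\phi_j(t,Y_t)\big|dt\le T\int\big|\overline{\cA^\mu\varphi_j}\big|\,dm\longrightarrow0.
\]
The constant in Proposition \ref{ito}(b) is independent of the dimension. Therefore $\cN\varphi_j\to0$ in $\Gamma^z$-measure and, by (a), in $m$-measure.

By \eqref{class} and \eqref{coord},
\[
\big|\cA^\mu\varphi_j-\overline{\cA^\mu\varphi_j}\big|\le2M\,\cN\varphi_j.
\]
Thus $\cA^\mu\varphi_j\to0$ in $m$-measure, and so $g=\overline g$ a.s. Applying this to a countable dense subset of $C(U)$ shows that the conditional law of $u$ given $(t,x)$ is a Dirac mass.
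\end{proof}

\subsection{Superposition and Compactness}

\begin{lemma}\label{super}
Assume {\bf(A)}. Let $\alpha:[0,1]\times[0,T]\times H\to U$ be Borel. Let $\widehat m$ be a probability law of $(\theta,z,t,x)\in[0,1]\times H\times[0,T]\times H$, with finite second moments, such that
\[
\int\chi(\theta)\big[\varphi(0,z)+T\cA^\mu\varphi(t,x,\alpha(\theta,t,x))\big]d\widehat m=0
\]
for all $\varphi\in\cT$ and bounded Borel $\chi$. Then, on some filtered space, there are an $\mathcal F_0$-measurable $\theta$ and a mild solution $X$ of \eqref{state}, with $\mu_t$ in place of $\cL(X(t))$ and with $u(t)=\alpha(\theta,t,X(t))$. The laws of $(\theta,X(0))$ and $(\theta,\mathsf t,X(\mathsf t))$ are the marginals of $\widehat m$ in $(\theta,z)$ and $(\theta,t,x)$.
\end{lemma}

\begin{proof}
Write $x_k=\la x,e_k\ra$, and regard $\theta$ as a further coordinate with no drift and no noise. The law of $(t,\theta,x_1,\dots,x_n)$ solves the Fokker--Planck equation whose coefficients are the conditional expectations of the original ones given these variables. Let $\PP_n$ be a corresponding solution of the martingale problem. We view it as a law on $C([0,T])^{\{0,1,\dots\}}$ by setting the remaining coordinates equal to zero.

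For $k\le n$, the $k$-th coordinate has a fixed initial law, a bounded diffusion coefficient, and a drift equal to $-\lambda_kx_k$ plus a bounded term. Hence $(\PP_n)$ is tight. Under any limit point $\PP$, the coordinates $(\theta,X_1,X_2,\dots)$ have the stated laws at the times $0$ and $\mathsf t$. In particular, $X=\sum_kX_ke_k$ belongs to $H$ at time $0$ and $dt\otimes\PP$-a.e.

Let $g$ be a smooth compactly supported function of finitely many $x_k$, and let $F(\theta,t,x)=\cA^\mu g(t,x,\alpha(\theta,t,x))$. For large $n$, the process $g(X(t))-\int_0^tF_n\,ds$ is a $\PP_n$-martingale, where $F_n$ is the conditional expectation of $F$. Choose a bounded continuous cylindrical function $\widetilde F$ within $\e$ of $F$ in $L^1(\widehat m)$. For large $n$ it is also within $\e$ of $F_n$. Replacing $F_n$ or $F$ by $\widetilde F$ thus changes the compensator by at most $T\e$ in $L^1(\PP_n)$ or $L^1(\PP)$, respectively. Letting $n\to\infty$ and then $\e\to0$, we find that $g(X(t))-\int_0^tF\,ds$ is a $\PP$-martingale.

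It follows that $dX_k=(-\lambda_kX_k+\la a,e_k\ra)dt+dZ_k$ for continuous martingales $Z_k$ with $d\la Z_j,Z_k\ra=\la bb^*e_j,e_k\ra dt$. Since $b$ is bounded in $\cL_2^0$, the sum $\sum_kZ_ke_k$ is a continuous square-integrable martingale in $H$. By the martingale representation theorem \cite[Theorem 8.2]{DPZ}, it equals $\int b\,dW$ on an extension of the space. Variation of constants in each coordinate shows that $X$ is a mild solution.
\end{proof}

\begin{lemma}\label{compact}
Assume {\bf(A)} and {\bf(N)}, with a leading part that takes finitely many values.
\begin{enumerate}
\item[(a)] As $|t-s|\to0$, $\E|X(t)-X(s)|^2\to0$ uniformly over admissible controls.
\item[(b)] Let $(\mu^j,m^j)$ be the relaxed solutions given by a sequence of admissible controls. Along a subsequence, $\mu^j\to\mu$ in $C([0,T];\cP_2(H))$ and $m^j\to m$ weakly, where $(\mu,m)$ is a relaxed solution. The costs converge to the cost of $(\mu,m)$.
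\item[(c)] Let $U$ be finite and $h=0$. If $f=f(t,x,u)$ is bounded and Lipschitz in $(t,x)$, and $\min_uf(t,x,u)=0$ for all $(t,x)$, then $\inf\cJ=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|v_k|\le M\sqrt{1+\lambda_k}$, the mild formulation gives
\[
\E\la X(t)-S(t)\xi,e_k\ra^2\le C\max_u\big(\la a^0(u),e_k\ra^2+\beta_k(u)^2\big).
\]
The right side is summable in $k$. Each coordinate of $X$ is $\frac12$-H\"older in $L^2(\Omega)$, uniformly over controls. This proves (a).

Moreover, $X(t)-S(t)\xi$ is bounded in $L^4(\Omega;H)$. So all the laws $\cL(X(t))$ lie in one compact subset of $\cP_2(H)$. The Arzel\`a--Ascoli and Prokhorov theorems give the subsequence in (b).

By the Lipschitz condition, we may replace $\mu^j$ by $\mu$ in the coefficients, with an error that tends to zero. For continuous $\chi$, the integrands in \eqref{FP} and in the running cost are measurable in $t$, continuous in $(z,x,u)$, and of at most linear growth. The $t$-marginal of $m^j$ is fixed and the second moments are bounded. The integrals therefore converge, by the Scorza-Dragoni theorem. This proves (b).

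For (c), take a grid $(t_i)$. On $[t_i,t_{i+1})$, use the first action $u$ for which $f(t_i,X(t_i),u)=0$. By (a), the cost tends to zero with the mesh.
\end{proof}

\section{Proof of the Main Result}

\subsection{Proof of Theorem \ref{pos}}

Let $(\mu,m)$ be a relaxed solution. Write $m=\int m^\theta\pi(d\theta)$, where the $m^\theta$ are extreme points of $\cM^\mu$. The probability measures on $E$ form a standard Borel space, so we may take $\theta\in[0,1]$.

Under $\pi(d\theta)m^\theta$, let $\nu(\theta,t,x,du)$ be the conditional law of $u$ given $(\theta,t,x)$. For $\pi$-a.e.\ $\theta$, the kernel $\nu(\theta,\cdot,\cdot)$ is the conditional law of $u$ given $(t,x)$ under $m^\theta$. By Proposition \ref{pure}(b), $\nu=\delta_{\alpha(\theta,t,x)}$ a.e.\ for some Borel map $\alpha$.

Lemma \ref{super} applies to the law of $(\theta,z,t,x)$. The process it provides satisfies $\cL(X(0))=\mu_0$ and $\cL(X(t))=\mu_t$ for a.e.\ $t$, hence for all $t$ by continuity. So it solves \eqref{state} and realizes $(\mu,m)$.

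Now apply Lemma \ref{compact}(b) to a minimizing sequence. The limit is a relaxed solution whose cost is the infimum. In the constrained case its flow belongs to $\mathcal C$. A control that realizes it is optimal. \qed

\subsection{Proof of Theorem \ref{neg}}

Identify $u_\pm$ with $\pm1$. Until the cost is defined, all controls take values in $\{\pm1\}$. Define $\beta_k>0$, $\kappa_k\in(-1,1)$, $\bar a\in H$ and $c_k\in\R$ by
\[
\beta_k(\pm1)^2=\beta_k^2(1\pm\kappa_k),\qquad\la a^0(\pm1),e_k\ra=\la\bar a,e_k\ra\pm\beta_kc_k.
\]
The failure of \eqref{FH} means that $|c|_-^2+\sum_k\kappa_k^2=\infty$.

Put $y_k(t,x)=\beta_k^{-1}\la x-S(t)\xi-\int_0^tS(s)\bar a\,ds,e_k\ra$ and $Y_k(t)=y_k(t,X(t))$. By {\bf(N)},
\begin{equation}\label{modes}
\begin{gathered}
dY_k=(-\lambda_kY_k+c_ku+\widetilde v_k)dt+dZ_k,\qquad Y_k(0)=0,\\
d\la Z_j,Z_k\ra=\big(I+u\,\mathrm{diag}(\kappa)+\widetilde K\big)_{jk}dt,
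\end{gathered}
\end{equation}
where $|\widetilde v|_-\le2M$ and $\|\widetilde K\|\le2M$. The covariance matrix has operator norm at most $2+2M$.

We write $\|\cdot\|_p$ and $(\cdot,\cdot)$ for the $L^p$ norm and the pairing on $[0,T]\times\Omega$ with the probability measure $T^{-1}dt\otimes\PP$. Inside these, functions of $(t,y)$ are evaluated at $(t,Y(t))$. Let $(\kk*w)(t)=\int_0^t\kk(t-s)w(s)ds$ and $\omega_\lambda(s)=\lambda e^{-\lambda s}$.

A \emph{kernel of rate at least $\lambda_*$} is a finite convex combination of functions $\omega_\lambda$ with $\lambda\ge\lambda_*$. Convolution with a kernel is a contraction for $\|\cdot\|_p$. Moreover,
\begin{equation}\label{posdef}
(w,\kk*w)\ge0\qquad\text{for every bounded process }w.
\end{equation}
Indeed, $g=\omega_\lambda*w$ satisfies $w=g+g'/\lambda$ and $g(0)=0$.

\begin{lemma}\label{read}
Let $\e>0$ and $\lambda_*\ge1$. There are a kernel $\kk$ of rate at least $\lambda_*$ and a continuous function $\ell(t,y_1,\dots,y_n)$, which for each $t$ is a nonconstant polynomial, such that $\|\ell-\kk*u\|_1\le\e$ for every control.
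\end{lemma}

\begin{proof}
All sums below run over a finite set of indices with $\lambda_k\ge\lambda_*$. The constants depend neither on this set nor on the control.

\emph{Case 1: $|c|_-=\infty$.} Then $\Sigma=\sum c_k^2/\lambda_k$ can be made arbitrarily large. Put
\[
\ell=\frac1\Sigma\sum c_ky_k,\qquad\kk=\frac1\Sigma\sum\frac{c_k^2}{\lambda_k}\omega_{\lambda_k}.
\]
By \eqref{modes},
\[
\ell-\kk*u=\frac1\Sigma\sum\frac{c_k}{\lambda_k}\,\omega_{\lambda_k}*\widetilde v_k+\frac1\Sigma\sum c_k\int_0^te^{-\lambda_k(t-s)}dZ_k(s).
\]
Both terms have $L^2$ norm at most $C\Sigma^{-1/2}$. For the first this follows from the Cauchy--Schwarz inequality, and for the second from It\^o's isometry.

\emph{Case 2: $|c|_-<\infty$.} Then $\Sigma=\sum\kappa_k^2$ can be made arbitrarily large. The drift $\widehat v=cu+\widetilde v$ is bounded in $|\cdot|_-$, so $\|Y_k\|_2^2\le C/\lambda_k$. Put
\[
\ell=\frac1\Sigma\sum\kappa_k\big(2\lambda_ky_k^2-1+e^{-2\lambda_kt}\big),\qquad\kk=\frac1\Sigma\sum\kappa_k^2\,\omega_{2\lambda_k}.
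\]
It\^o's formula for $Y_k^2$ gives
\[
\ell-\kk*u=\frac1\Sigma\sum\kappa_k\,\omega_{2\lambda_k}*\big(\widetilde K_{kk}+2\widehat v_kY_k\big)+\frac4\Sigma\sum\kappa_k\lambda_k\int_0^te^{-2\lambda_k(t-s)}Y_k\,dZ_k(s).
\]
The $L^1$ norm of the first term is at most
\[
\frac C\Sigma\sum|\kappa_k|\big(\|\widetilde K_{kk}\|_2+\lambda_k^{-1/2}\|\widehat v_k\|_2\big)\le C\Sigma^{-1/2}.
\]
The squared $L^2$ norm of the second is at most $C\Sigma^{-2}\sum\kappa_k^2\lambda_k\|Y_k\|_2^2\le C/\Sigma$.
\end{proof}

\begin{lemma}\label{comm}
Let $V\subset[0,T]\times\R^n$ be Borel. If $V$ is Lebesgue null, then $\|1_V\|_1=0$ for every control. In general,
\[
\|\kk*(1_Vu)-1_V\,(\kk*u)\|_1\longrightarrow0\qquad\text{as }\lambda_*\to\infty,
\]
uniformly over controls and over kernels of rate at least $\lambda_*$.
\end{lemma}

\begin{proof}
The process $(Y_1,\dots,Y_n)$ has covariance at least $\delta\min_{k\le n}(1-|\kappa_k|)I$. So Proposition \ref{ito}(a) applies to it, with constants that depend on $n$ but not on the control. This gives the first claim. It also shows that $1_V$ can be approximated in $\|\cdot\|_1$, uniformly over controls, by Lipschitz functions $g$ with values in $[0,1]$. For such $g$,
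\[
\|\kk*(gu)-g\,(\kk*u)\|_1\le C_g\int_0^\infty\sqrt s\,\kk(s)ds\le C_g\lambda_*^{-1/2}.\qedhere
\]
\end{proof}

\emph{Construction.} Let $\eta_1=1/2$ and $\eta_{j+1}=2^{-j-3}\eta_j$, and let $V_1$ be the whole space. Suppose that an open set $V_j$, depending on $t$ and finitely many coordinates, has been defined. By Lemmas \ref{read} and \ref{comm}, we can choose $\ell_j$ and a kernel $\kk_j$ of rate at least $j$ such that, for every control,
\begin{equation}\label{choice}
\|\ell_j-\kk_j*u\|_1\le\eta_{j+1},\qquad\|\kk_j*(1_{V_j}u)-1_{V_j}\ell_j\|_1\le\eta_{j+1}.
\end{equation}
For $j\ge2$, we take the rate so large that also
\begin{equation}\label{choice2}
\int_0^\infty|\kk_{j-1}-\kk_{j-1}*\kk_j|\,ds\le\eta_j.
\end{equation}
We then set $V_{j+1}=V_j\cap\{|\ell_j|<\eta_j\}$.

At Lebesgue points of $u$ we have $\omega_\lambda*u\to u$ as $\lambda\to\infty$, and hence $\kk_j*u\to u$. The errors in \eqref{choice} are summable. Therefore, for every control,
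\begin{equation}\label{limit}
\ell_j(t,Y(t))\longrightarrow u(t),\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
This proves (a), with $\Psi=+1$ where $\limsup_j\ell_j>0$ and $\Psi=-1$ elsewhere.

Next, consider the subsets of $[0,T]\times H$ given by
\[
O_\pm=\bigcup_j\big(V_j\cap\{\pm\ell_j>\eta_j\}\big).
\]
They are disjoint, because the $j$-th piece lies in $V_j\setminus V_{j+1}$. Each piece is open and cylindrical, so it is the positivity set of a nonnegative cylindrical $C_b^\infty$ function. Summing these functions with rapidly decreasing weights gives nonnegative $f_\pm\in C_b^\infty([0,T]\times H)$ with $\{f_\pm>0\}=O_\pm$. For all $u\in U$, define
\[
f(t,x,u)=\dist(u,\{u_+,u_-\})+\dist(u,u_-)f_+(t,x)+\dist(u,u_+)f_-(t,x).
\]
At each $(t,x)$, this function vanishes at $u_+$ or at $u_-$. Lemma \ref{compact}(c), applied to the control set $\{u_+,u_-\}$, shows that $\inf\cJ=0$.

\emph{The infimum is not attained.} Suppose that some control has cost zero. Then, a.e., it takes values in $\{\pm1\}$ and equals $\mp1$ on $O_\pm$. By Lemma \ref{comm}, $|\ell_j|\ne\eta_j$ a.e. Hence, a.e.,
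\begin{equation}\label{sign}
u\ell_j=-|\ell_j|\le-\eta_j\ \text{ on }V_j\setminus V_{j+1},\qquad u\ell_j\le2\eta_j-|\ell_j|\ \text{ on }V_j.
\end{equation}
Let $w_j=1_{V_j}u$. By \eqref{posdef}, \eqref{choice} and \eqref{sign},
\[
0\le(w_j,\kk_j*w_j)\le\eta_{j+1}+2\eta_j-\|1_{V_j}\ell_j\|_1.
\]
Using \eqref{choice} once more, we get $\|\kk_j*w_j\|_1\le4\eta_j$. With \eqref{choice2}, this yields
\[
\|\kk_j*w_{j+1}\|_1\le\eta_{j+1}+\|\kk_{j+1}*w_{j+1}\|_1\le5\eta_{j+1}.
\]
Now apply \eqref{posdef} to $g_j=w_j-w_{j+1}=1_{V_j\setminus V_{j+1}}u$. By \eqref{choice} and \eqref{sign},
\[
0\le(g_j,\kk_j*w_j)-(g_j,\kk_j*w_{j+1})\le-\eta_j\|g_j\|_1+6\eta_{j+1}.
\]
Thus $\sum_j\|g_j\|_1\le6\sum_j2^{-j-3}=3/4$. So $(t,Y(t))$ lies in $\bigcap_jV_j$ on a set of measure at least $1/4$. On that set $\ell_j\to0$, which contradicts \eqref{limit} because $|u|=1$. This proves (b). \qed

\subsection{Proof of Theorem \ref{main}}

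(i)$\Rightarrow$(ii). Fix $u_0\in U$, and let $D_u$ be the diagonal matrix with entries $\beta_k(u)/\beta_k(u_0)$. By \eqref{FH}, $D_u$ is bounded with a bounded inverse, and $D_u^2-I$ is Hilbert--Schmidt. Also, the sequence $c_k(u)=\la a^0(u)-a^0(u_0),e_k\ra/\beta_k(u_0)$ satisfies $|c(u)|_-<\infty$. Since $U$ is finite, {\bf(N)} holds with the constant leading part $(a^0(u_0),\beta(u_0))$ and the perturbation
\[
v'=c(u)+D_uv,\qquad K'=D_u(I+K)D_u-I.
\]
So Theorem \ref{pos} applies.

\smallskip
(ii)$\Rightarrow$(iii) follows from Lemma \ref{compact}(b), and (iii)$\Rightarrow$(iv) is immediate.

\smallskip
(iv)$\Rightarrow$(i) and (v)$\Rightarrow$(i). If (i) fails, the function $f$ of Theorem \ref{neg}(b) contradicts (iv). Choose a Borel map $\alpha$ with $f(t,x,\alpha(t,x))=0$. A control as in (v) would have cost zero, so (v) fails too.

\smallskip
(i)$\Rightarrow$(v). We use the constant leading part found above, and the measure $\Gamma^\xi$ of Section 4.1. Choose compact sets $F_j^u\subset\{\alpha=u\}$, increasing in $j$, such that $F_j=\bigcup_uF_j^u$ satisfies $\Gamma^\xi(F_j^c)\to0$. Put
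\[
g_j^u=\big(1-\dist(\cdot,F_j^u)\big)^+,\qquad f_j(\cdot,u)=\max_{u'}g_j^{u'}-g_j^u,
\]
with $g_j^u=0$ if $F_j^u$ is empty. By (iii) and Lemma \ref{compact}(c), some control has cost zero for the running cost $f_j$. This control agrees with $\alpha(t,X(t))$ a.e.\ on $\{(t,X(t))\in F_j\}$. Let $(\mu^j,m^j)$ be its relaxed solution, and pass to a subsequence that converges to $(\mu,m)$ as in Lemma \ref{compact}(b).

Fix $i$. The indicator of $\{u\ne\alpha(t,x)\}$ is continuous on $F_i\times U$. Extend it to a continuous function $g$ with values in $[0,1]$. Then
\[
m(u\ne\alpha)\le m(F_i^c)+\lim_j\int g\,dm^j\le m(F_i^c)+\sup_jm^j(F_i^c).
\]
By Proposition \ref{pure}(a), the right side tends to zero as $i\to\infty$. Hence $u=\alpha(t,x)$ holds $m$-a.s. By (ii), some control realizes $(\mu,m)$, and it has the property required in (v). \qed

\section{Examples}

\noindent{\bf Distributed control.} Let $\mathcal O\subset\R^d$ be a smooth bounded domain, $H=L^2(\mathcal O)$, and $A$ the Dirichlet Laplacian. Let $\mathbb H^r$ be the space with squared norm $\sum_k(1+\lambda_k)^r\la\cdot,e_k\ra^2$. For $s>d/2$, finite $U$ and a deterministic initial state, consider
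\[
dy=\big(\Delta y+g_u+\widetilde a(t,y,\cL(y),u)\big)dt+\sigma(u)(1-\Delta)^{-s/2}dW+\sum_{i=1}^q\widetilde b_i(t,y,\cL(y),u)dw_i.
\]
Here $g_u\in H$, $\sigma(u)>0$, and the $w_i$ are further independent Brownian motions. Suppose that $\widetilde a$ and the $\widetilde b_i$ satisfy the conditions in {\bf(A)}, that $\widetilde a$ is bounded in $\mathbb H^{s-1}$, and that the $\widetilde b_i$ are bounded in $\mathbb H^s$. Then {\bf(N)} holds. By Theorem \ref{main}, optimal controls exist for all costs satisfying {\bf(A)} if and only if
\[
\sigma(u)=\sigma(u')\quad\text{and}\quad g_u-g_{u'}\in\mathbb H^{s-1}\qquad\text{for all }u,u'.
\]
Thus finitely many noise channels may be controlled, but the overall noise intensity may not. For the cable equation, where $d=1$, and for $1/2<s\le1$, every bounded Lipschitz drift is allowed.

\medskip
\noindent{\bf Boundary control.} Consider the heat equation on $(0,1)$ with additive space-time white noise, zero initial state and $U=\{0,1\}$. Let the control be either the inward flux or the boundary value at $0$, with the homogeneous condition of the same type at $1$. If $\mathsf e_k$ are the $L^2$-normalized eigenfunctions, the Fourier modes satisfy
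\[
dy_k=(-\lambda_ky_k+c_ku)dt+dW_k,
\]
with $c_k=\mathsf e_k(0)$ in the first case and $c_k=\mathsf e_k'(0)$ in the second. Both systems satisfy {\bf(A)} and {\bf(N)} in the space $H$ with squared norm $\sum_k(1+\lambda_k)^{-2}y_k^2$.

For the flux, the $c_k$ are bounded and $\lambda_k\sim\pi^2k^2$, so $|c|_-<\infty$. Every mean-field cost satisfying {\bf(A)} on this space has an optimal on-off control, although the control does not act in the range of the noise. For the boundary value, $c_k^2=2\lambda_k$, so $|c|_-=\infty$. In that case some smooth cost has no optimal control, and some Borel on-off feedback has no weak solution.

\medskip
\noindent{\bf The role of the filtration.} Let $\lambda_1=0$, $\xi=0$, $a=0$, $U=\{\pm1\}$ and $\widetilde H=H$. Let $b(u)e_1=u\beta_1e_1$ and $b(u)e_k=\beta_ke_k$ for $k\ge2$. Take $f=-u\arctan\la x,e_1\ra$ and $h=0$. Theorem \ref{pos} applies.

For every control, $Y=\la X,e_1\ra/\beta_1$ is a Brownian motion independent of $(W_k)_{k\ge2}$. A control is therefore optimal exactly when $u=\mathrm{sign}\,Y$ a.e., which is Tanaka's equation. In that case $W_1$ is a function of the path $|Y|$, so $\mathrm{sign}\,Y(t)$ is independent of $W$. Hence optimal controls exist, but none is adapted to the filtration generated by $W$.

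\end{document}
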